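# When Do Greedy Trees Capture Mutual Information? A Threshold at Three Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forest estimates of posterior probabilities and mutual information rely on the information that survives in the leaves of their trees. Existing guarantees secure that information by altering the splitting rule or restricting the distribution. We determine when the unaltered rule suffices, for a binary label and fully grown Gini or entropy trees that examine every feature. With one or two features, the leaves asymptotically retain all of the mutual information for every distribution, and a pruning rule is universally Bayes consistent. With three or more features, there is a singular distribution with almost no label noise whose leaves retain almost no information along a subsequence of sample sizes. No stopping or pruning rule then does appreciably better than chance. We also prove that the in-sample honest forest estimate of Perry et al., with fixed proportions of partition and voting samples, has a persistent bias under independence for all nonatomic feature distributions. Together, these results determine when that estimate is universally consistent.

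## 1 Introduction

Decision forests are often described as nearest neighbor methods that learn their own neighborhoods. Perry et al. [1] built on this view to estimate the mutual information $I(X;Y)$ between a feature vector and a label. Their Uncertainty Forest (UF) grows each tree on one part of the data and lets the other part vote in the leaves.

Nearest neighbor estimates of the posterior are consistent for every distribution [2]. Trees have this guarantee when their cells are made to shrink, but greedy splitting does not enforce shrinkage. The consistency theorem for UF accordingly assumes balanced splits, a positive chance of splitting on every feature, and a vanishing subsampling fraction. Its mutual information experiments instead use greedy trees, all features, and half of the data for each partition. They show a bias under independence that does not decay with the sample size.

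We ask whether greedy splitting, continued for as long as the data allow, always finds the information about the label. The answer depends on the number of features $d$.

**Contributions:** All results concern a binary label and fully grown trees.

- For $d\le2$, greedy trees asymptotically lose no information, whatever the distribution. They can be pruned to a universally consistent classifier.
- For $d\ge3$, they can lose almost all of it along a subsequence, under a distribution without a density. Hence no stopping or pruning rule makes them universally consistent.
- With nonatomic features and fixed sample proportions, UF is biased under independence. The cause is sparsely populated leaves, as conjectured in [1].
- Suppose that partition samples grow and at least a fixed fraction of the data votes. Then UF with greedy trees is universally consistent exactly when $d\le2$ and the partition fraction vanishes.

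## 2 Background

### 2.1 Mutual Information

Let $X\in\mathbb R^d$ and $Y\in\{-1,1\}$. The posterior is determined by $\eta(x)=\mathbb E[Y\mid X=x]$. Write $h(\mu)$ for the entropy, in nats, of a label with mean $\mu$. Then
$$I(X;Y)=h(\mathbb EY)-\mathbb E\,h(\eta(X)).$$
For a tree grown on $n$ independent observations, let $\eta_n(x)$ be the population mean of $Y$ in the leaf containing $x$. The expected information that the leaf of a new observation carries about its label is
$$I_n=h(\mathbb EY)-\mathbb E\,h(\eta_n(X))\le I(X;Y).$$
This is what an honest tree would report, on average, with unlimited voters.

### 2.2 Related Work

General consistency theorems for trees assume shrinking cells [3, 4]. Those for honest forests assume or enforce them [5, 6]. Results for the greedy rule itself assume an additive model [7, 8] or a sufficient decrease of impurity in every cell [9].

The closest negative results are the planar examples of Devroye, Györfi and Lugosi [10, Chapter 20] and of Biau, Devroye and Lugosi [11]. In these, greedy splitting wastes a limited budget of cuts. They do not show that a tree grown to purity misses information, and Theorem 1 shows that no planar example can do so for the Gini or entropy rule. Biau and Devroye [12] report finding no stopping rule in the literature that guarantees convergence to the Bayes error. Theorem 2 shows that none exists for these rules when $d\ge3$.

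Other negative results concern growing dimension [13] or the variance of fully grown forests [11, 14]. The loss in Theorem 2 occurs in fixed dimension and persists when the leaf posteriors are known exactly.

## 3 Posterior Estimation with Greedy Trees

### 3.1 Greedy Trees

**Specification 1.** Fix the Gini or the entropy impurity. Each node examines all features and thresholds and makes a cut with the largest impurity decrease. Ties are resolved first by an ordering of the features, which is fixed or drawn independently of the data at each node, and then by the smaller threshold. The threshold may lie anywhere between the two neighboring sample values. A node is a leaf only if its labels all agree or its feature vectors all agree.

### 3.2 Asymptotic Consistency with Two Features

All proofs are given in Appendix A.

**Theorem 1 (No information is lost in the plane).** *Let $d\le2$ and follow Specification 1. For every distribution of $(X,Y)$,*
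$$\mathbb E(\eta_n(X)-\eta(X))^2\to0\qquad\text{and}\qquad I_n\to I(X;Y).$$
*Moreover, for a sufficiently large absolute constant $C$, the pruned subtree that minimizes the training error rate plus $C(\#\mathrm{leaves}/n)^{1/3}$ has expected error tending to the Bayes error.*

In the plane, only boundedly many disjoint cells can be wide in both directions. In any other cell the posterior depends essentially on one feature, so a single cut detects its variation. The difficulty is to show that wide cells are not consumed by slivers containing only a few points each.

### 3.3 Loss of Information with Three Features

**Theorem 2 (Almost all information can be lost).** *Let $d\ge3$ and follow Specification 1. Fix $\varepsilon>0$ and an infinite set $\mathcal N$ of sample sizes. There is a distribution with Bayes error at most $\varepsilon$ and $I(X;Y)\ge(1-\varepsilon)\log2$ such that, for infinitely many $n\in\mathcal N$,*
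$$\mathbb E|\eta_n(X)|\le\varepsilon .$$
*For these $n$ we have $I_n\le\varepsilon$, and every classifier that is constant on the leaves has expected error at least $(1-\varepsilon)/2$.*

Outside a set of small probability, the label is a checkerboard function of two features and the third feature is irrelevant. The tree is led to trim a few extreme values of the two relevant features. This selection makes the irrelevant feature weakly predictive, as in Berkson's paradox [15]. The tree then follows the induced signal until too few points remain to resolve the checkerboard.

The construction sets one such trap for each of infinitely many sample sizes. A sample of the intended size enters its trap because noise decides a near tie. Much larger samples resolve that tie correctly and proceed to the next trap.

## 4 Mutual Information Estimation

### 4.1 Honest Estimates

We use Algorithm 3 of [1], with any number of trees. Each tree is grown on a uniformly chosen subset of $s_n$ observations, and the other $n-s_n$ observations vote. A leaf predicts the mean label of its voters. The pseudocode does not cover leaves without voters, so we let them predict the overall mean $\bar Y$. With $f$ the average prediction of the trees,
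$$\hat I_n=h(\bar Y)-\frac1n\sum_{i=1}^n h(f(X_i)).$$

### 4.2 Asymptotic Consistency of Honest Estimates

**Theorem 3 (Persistent bias under independence).** *Let the law of $X$ be nonatomic, let $Y$ be independent of $X$ with mean $\mu\in(-1,1)$, and let $\gamma\le s_n/n\le1-\gamma$ for some $\gamma>0$. For any rule that grows axis-aligned trees to purity on the partition sample,*
$$\liminf_{n\to\infty}\mathbb E\hat I_n\ge c(d,\mu,\gamma)>0 .$$

A constant fraction of the voters have a substantial say in their own predictions, and averaging over trees cannot remove this. Combining the three theorems gives the following characterization.

**Theorem 4 (Universal consistency of the mutual information estimate).** *Follow Specification 1, with $s_n\to\infty$ and $\limsup s_n/n<1$. Then $\hat I_n\to I(X;Y)$ in probability for every distribution if and only if $d\le2$ and $s_n/n\to0$.*

## 5 Conclusion

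For a binary label, greedy trees share the distribution-free guarantee of nearest neighbor methods in one and two dimensions only. In higher dimensions, recovering it requires changing how the cuts are chosen. Pruning and honest voting do not suffice.

The example in Theorem 2 is singular and fails along a subsequence. It does not decide the case of features with a density, and it does not contradict the consistency theorem in [1]. Theorems 1, 2 and 4 also do not cover bootstrap samples or random subsets of candidate features.

## Appendix A Proofs

### A.1 Preliminaries

Consider a node with $N$ points and mean label $\bar Y$. For a cut with one side $B$, put
$$\Delta=\frac{N}{|B|(N-|B|)}\Big(\sum_{i\in B}(Y_i-\bar Y)\Big)^2\le4|B|.$$
The decrease, or gain, in the Gini impurity $N(1-\bar Y^2)$ equals $\Delta$. For the entropy impurity $Nh(\bar Y)$ we apply Pinsker's inequality and the chi-square bound on relative entropy. In both cases,
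$$\Delta/2\le\text{gain}\le\Delta/(1-\bar Y^2).\tag{1}$$

**Lemma 1 (Counting trees).** *Trees with at most $L$ leaves, whose leaf values lie in a set of size $v$, induce at most $(4dv)^L\binom{n+L}{L}$ functions on $n$ given points.*

*Proof.* Allow empty leaves. The function is determined by the shape of the tree, the splitting features, the leaf values, and the number of points in each leaf. ∎

We use the Vapnik–Chervonenkis inequality in the following form. If a uniformly bounded class induces at most $M$ functions on any $n$ points, then its largest deviation between sample and population means exceeds $t$ with probability at most $8Me^{-cnt^2}$. By Lemma 1, these deviations vanish for trees with $o(n)$ leaves.

### A.2 Proof of Theorem 1 (No information is lost in the plane)

**Lemma 2 (Sublinear depth).** *Fix $d$, a distribution, and $\varepsilon>0$. The largest number of nodes with $1-\bar Y^2\ge\varepsilon$ on a path from the root is $o_P(n)$.*

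*Proof.* Fix $\gamma>0$ and suppose that some path has at least $\gamma n$ such nodes. Each step of the path discards one child through one of the $2d$ faces of the current box.

Call a step *slow* if its node has $1-\bar Y^2\ge\varepsilon$, contains at least $\gamma n/4$ points, and discards at most $2/\gamma$ of them. At most $\gamma n/2$ steps discard more, and at most $\gamma n/4$ nodes are smaller. So for large $n$, some face carries $\gamma'n$ slow steps, where $\gamma'=\gamma/(10d)$. By (1), every side $B$ of every cut at a slow step satisfies
$$\Big|\sum_{i\in B}(Y_i-\bar Y)\Big|\le A\sqrt{|B|},\qquad A^2=\frac{16}{\gamma\varepsilon}.\tag{2}$$

*Choice of scale.* Let $J_k$ count the steps that discard more than $2^k$ points. Then $\sum_k2^kJ_k\le2n$. Since $\sum1/k$ diverges, for any $c>0$ and $k_0$ there is a deterministic $k_1$ such that
$$J_k\le\frac{cn}{k2^k}\quad\text{for some }k\in[k_0,k_1].$$
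It suffices to treat one such $k$ and one face. Put $L=2^k$.

Record the sum of all $n$ labels. Also record the index, face and size of each step that discards more than $L$ points. The number of possible records is at most
$$n^{O(1)}\exp\{C_d\,c\log(e/c)\,n/L\}.\tag{3}$$

*Exploration.* Fix a record and run the following procedure on the sample. Order the points by distance from each face, resolving ties by auxiliary independent variables.

At a recorded step, reveal and discard the stated points. At any other step, reveal the $L+1$ points nearest each face. Then make the best cut that has at most $L$ points on one side, and discard that side. The recorded label sum supplies the node mean. Stop if fewer than $\gamma n/4$ points remain or the record becomes impossible.

With the correct record, this procedure follows the path. With any record, the unrevealed points are conditionally i.i.d. from the original law restricted to the unexplored region.

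*Tests.* At each slow step through the chosen face, perform a test before discarding, unless a point revealed by the previous test is still in the node. A test reveals the next $M=\lceil100d/\varepsilon\rceil L$ unrevealed points from that face. Let $v$ be the coordinate of the last one. The test is *proper* if the other $M-1$ lie strictly before $v$. It *passes* if the side strictly before $v$ satisfies (2).

Given the past, $v$, and properness, these $M-1$ labels are i.i.d., with some mean $\mu'$. A point among the $L+1$ nearest a face remains so until discarded. Hence the side contains at most $2d(L+1)$ previously revealed points.

If $|\mu'-\bar Y|\ge\varepsilon/4$, Hoeffding's inequality shows that the test fails with probability at least $1/2$ when $k_0$ is large. Otherwise $|\mu'|\le1-\varepsilon/4$. The Berry–Esseen theorem then gives a positive lower bound on the failure probability, whatever the sum of the previously revealed labels. Thus each proper test fails with conditional probability at least $p_0(A,\varepsilon)>0$.

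At most $2M$ points precede or equal the last point of a test. While a test point remains, each slow step through the face removes one of them. The correct record therefore produces at least $\gamma'n/(2M+1)$ tests.

An improper test ends at a repeated coordinate value. Each value ends at most $2M+1$ tests, because each slow step removes either a point before it or all points at it. The number of repeated values is $o_P(n)$, since only atoms repeat and a sample meets $o_P(n)$ distinct atoms. Outside an event of vanishing probability that does not depend on the record, the correct record thus gives $\gamma'n/(3M)$ proper tests, and all pass.

For a fixed record this has probability at most $e^{-c'n/L}$, where $c'>0$ does not depend on $c$ or $L$. For small $c$, a union bound using (3) completes the proof. ∎

We now prove the theorem. Take $d=2$, adding a constant feature if necessary. Fix $\varepsilon>0$. Choose $g$ with $|g|\le1$ and $\mathbb E(g(X)-\eta(X))^2\le\varepsilon$ that is constant on the cells of a grid with $R$ thresholds per coordinate.

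Call a node *wide* if, in each coordinate, some grid threshold separates its sample. Otherwise call it *narrow*. A wide box contains a grid vertex, so the wide nodes lie on at most $R^2$ paths from the root.

Call a node with $N$ points *unsettled* if
$$e=\frac1N\sum_i\big[(Y_i-\bar Y)^2-(Y_i-g(X_i))^2\big]\ge\varepsilon .$$
Such a node has $1-\bar Y^2\ge\varepsilon$. By Lemma 2, there are $o_P(n)$ unsettled wide nodes.

For narrow nodes we use the argument of [8] relating excess risk to gain. Expanding the squares gives
$$e\le\frac2N\sum_i(Y_i-\bar Y)g(X_i).$$
On the sample of a narrow node, $g$ is a step function of one coordinate, with at most $R$ jumps of size at most $2$. If the node is unsettled, some side $B$ therefore has $|\sum_B(Y_i-\bar Y)|\ge\varepsilon N/(4R)$. By (1), the greedy gain is at least $\kappa N$, where $\kappa=\varepsilon^2/(8R^2)$.

Form a subtree by stopping at every settled node. Also stop $D=\lceil1/(\kappa\varepsilon)\rceil$ generations below the first narrow node of each path. This subtree has $o_P(n)$ leaves. The gains sum to at most $n$, so its unsettled leaves contain at most $n/(\kappa D)\le\varepsilon n$ points. Since $e\le1$, its mean squared training error exceeds that of $g$ by at most $2\varepsilon$.

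Round its leaf means to multiples of $\varepsilon$, obtaining $g_n$. By Lemma 1,
$$\|g_n-\eta\|_{L^2(P_X)}^2\le C\varepsilon+o_P(1).$$
The function $\eta_n$ is the projection of $\eta$ onto a finer partition, so it obeys the same bound. Letting $\varepsilon\to0$ proves the first claim. Uniform continuity of $h$ proves the second.

Finally, for $C$ large, Lemma 1 and a union bound over $L$ show that, with probability tending to one, every tree classifier with $L\le n$ leaves has training and population errors within $C(L/n)^{1/3}$. The error of the selected pruning is then at most that of $\operatorname{sign}g_n$ plus $o_P(1)$. The error of $\operatorname{sign}g_n$ exceeds the Bayes error by at most $\|g_n-\eta\|_{L^2(P_X)}$. ∎

### A.3 Proof of Theorem 2 (Almost all information can be lost)

Take $d=3$, making any further features constant, and write $x=(u,x_1,x_2)$. We may assume that $\varepsilon$ is small. We build a finite measure $\nu$ and normalize it at the end. It consists of a *bulk* of mass $1$ and a *skeleton* of atoms of total mass at most $\varepsilon$. The skeleton steers the tree.

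#### Scores and markers

For a box, let $w$ be its mass and $z=\int y\,d\nu$ its signed mass. Put $\Psi(w,z)=w\psi(z/w)$, where $\psi(\mu)=\mu^2$ for Gini and $\psi=\log2-h$ for entropy. The greedy rule maximizes the *score*, which is the sum of $\Psi$ over the two sides of the cut.

On $\{|z|\le w\le2\}$, the function $\Psi$ is uniformly continuous and strictly increasing in $|z|$. It is strictly decreasing in $w$ when $z\ne0$, and
$$z^2/(2w)\le\Psi(w,z)\le z^2/w.\tag{4}$$

A *marker* of size $\omega$ and strength $\beta\le\omega/2$ for a given cut consists of four atoms on a short segment perpendicular to the cut, two on each side.

- The inner atoms, or *poles*, each have mass $\beta$. They have opposite deterministic labels.
- The outer atoms, or *guards*, each have mass $\omega-\beta$ and fair random labels.

In the node where a marker is used, the open slab between its guards must contain no mass except its poles. We call this slab its *gap*. To *execute* a marker is to cut between its poles and then cut off the pole in the child under consideration.

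**Lemma 3 (Scores near markers).** *Suppose that, apart from poles, every side of every cut of a node has $|z|\le\delta w$. There is an absolute constant $C$ with the following properties.*

1. *If all poles in the node are paired, a cut that separates no pair has score at most $C\delta^2$.*
2. *Suppose the node also contains one pole of mass $\beta$, left by a cut at its marker. Cutting off that pole has score at least $\beta/2$. Every other cut has score at most $C(\delta^2+\max\beta'^2/\omega')$, where the maximum runs over markers with a pole in the node.*

*Proof.* Paired poles cancel, so (4) gives the first claim. In the second case, any other cut leaves at most two unpaired poles on each side. Each is accompanied by its guard, of mass at least $\omega'/2$. Apply (4) again. ∎

A set of cuts is *forced* if one of them outscores every cut outside the set by a positive margin. Here we identify cuts that divide the mass in the same way.

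Finitely many forced executions remain forced after any sufficiently small change in total variation that adds no mass to their gaps. The sample tree performs them with probability tending to one, by the distribution-free Glivenko–Cantelli theorem for boxes. All margins below are independent of the parts of the bulk that are chosen later.

#### The bulk

Put $\theta=\varepsilon$. The integer $l_0$ and the even integer $r$ will depend only on $\varepsilon$. Each stage $k=1,2,\dots$ will choose integers $J_1\le J_2$ and $m=16^{l_1}$. We usually suppress $k$.

Within the *positions* $\{0,\dots,m-1\}$, consider the dyadic intervals
$$[\,i16^l,\ i16^l+8^l),\qquad l_0\le l\le l_1 .$$
Call the maximal ones *runs*. Set $a=1$ on the first half of each run, $a=-1$ on its second half, and $a=0$ elsewhere. Runs cover at most a fraction $2^{1-l_0}$ of the positions. The sum of $a$ is zero, and its partial sums are at most $m^{3/4}/2$ in absolute value.

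The digits $V_k=(S,B_1,B_2,L_1,L_2)$ are independent. Each is uniform on
$$\{0,\dots,m-1\}\times\{\pm1\}^2\times\{1,\dots,J_1\}\times\{1,\dots,J_2\}.$$
Put $G_1=B_1$. Put $G_2=B_2$ if $a(S)=0$, and $G_2=a(S)B_1$ otherwise. Thus
$$P(G=g\mid S)=\tfrac14\big(1+a(S)g_1g_2\big),\tag{5}$$
and $G_1,G_2$ are unconditionally independent.

The coordinate $u$ encodes the digit sequence by nested closed intervals of vanishing length. The interval for $(V_1,\dots,V_{k-1})$ contains disjoint subintervals for the values of $V_k$, arranged in increasing order of $S$. The bulk with given $(V_1,\dots,V_{k-1})$ is a *cell* of stage $k$.

Independently of the digits, a bulk point is of one of two kinds.

- With probability $1-\theta$ it is a *board point*. Then $(x_1,x_2)$ is uniform on $[-\frac12,\frac12]^2$, and $Y$ is its color on an $r\times r$ checkerboard.
- With probability $\theta$ it is a *corner point*. Then $T_1,T_2$ are independent fair signs, $Y=T_1T_2$, and
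$$x_j=T_j\Big(1+\sum_k\alpha_k\frac{L_{k,j}}{J_{k,j}}\mathbf 1\{T_j\ne G_{k,j}\}\Big),\qquad\alpha_1=\frac14,\quad\alpha_{k+1}=\frac{\alpha_k}{4J_{k,2}}.$$

Note that $|x_j|\le4/3$. In a cell of stage $k$, the corner points with $T_j\ne G_j$ form $J_j$ *slices* of equal mass at each end of the $x_j$ axis. Empty intervals separate the slices from each other and from the remaining points. Points in no slice are *survivors*. We need three facts.

**(B1)** In the bulk restricted to any $u$-interval, every side of every cut has $z=0$. Indeed, $Y$ is fair given $u$ and either one of $x_1,x_2$.

**(B2)** Remove the slices of a cell from the outside in, alternating between the two ends, first for $j=1$ and then for $j=2$. While $x_j$ is being trimmed, the remaining bulk satisfies:

- $z=0$ on both sides of an $x_j$-cut;
- $|z|\le w/J_j$ for a cut in the other $x$ coordinate;
- $|z|\le m^{-1/4}$ for a $u$-cut.

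When trimming is complete, $z=0$ for cuts in either $x$ coordinate.

To see this, note that board points contribute no signed mass. For corner points, $(T_1,x_1)$ and $(T_2,x_2)$ are independent, so the signed mass factorizes. The conditional mean of $T_j$ on the retained range is zero when both ends have lost equally many slices. Otherwise its absolute value is at most $1/J_j$. By (5), the signed mass at position $S$ is affine in $a(S)$, with slope at most $1/m$ in absolute value. The constant term vanishes because the total does. The bound on partial sums of $a$ finishes the argument.

**(B3)** Among survivors, $S$ is uniform and independent of each $x_j$ separately. Corner points make up a fraction at least $\theta/4$, and
$$\mathbb E[Y\mid S,x_j]=a(S)\,\mathbf 1\{|x_j|\ge1\}.$$
This holds because a corner point survives exactly when $T=G$.

#### The trap

**Lemma 4 (Survivors are split on $u$).** *There are $l_0$ and $m_0$, depending only on $\varepsilon$, with the following property. Suppose that the expected number of sample survivors at each position of a cell is $\lambda\in[\frac1{16},1]$. For each position $i$ outside a set of size $\varepsilon m$, the following holds with probability at least $1-\varepsilon$. Every node consisting of the survivors in a $u$-interval meeting position $i$ either has at most $m_0$ sample points or is split on $u$.*

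*Proof.* Put $c_0=\theta^2/2048$ and $\rho=c_0/32$. Call $i$ *good* if runs cover at most a fraction $\rho$ of every interval of positions containing $i$. By the one-dimensional maximal inequality, the fraction of positions that are not good is at most $2^{2-l_0}/\rho$. Choose $l_0$ to make this at most $\varepsilon$, and fix a good $i$.

In this proof, $w$ and $z$ denote expected counts and signed counts, and hats denote sample values. For dyadic $N$, consider all rectangles in the $(u,x_j)$ planes that lie within $2N$ positions of $i$. They can be bracketed, to within a bounded expected count, by $O(N^4)$ rectangles. Put $\tau=N^{1/4}$. By Bernstein's inequality, outside an event of probability $CN^4e^{-c\tau}$, all of them satisfy
$$|\hat w-w|+|\hat z-z|\le C(\sqrt{\tau w}+\tau).$$
We may compute $w$ and $z$ after rounding to whole positions, since this changes them by at most $2$. Treating $w\le C'\tau$ and $w>C'\tau$ separately, for a large constant $C'$, we obtain from (4)
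$$\frac{z^2}{8w}-C\tau\le\Psi(\hat w,\hat z)\le\frac{4z^2}{w}+C\tau .\tag{6}$$
For $N_0$ large, these bounds hold for all dyadic $N\ge N_0$ with probability at least $1-\varepsilon$.

Let a node cover an interval $I\ni i$ of $N\ge N_0$ positions, and put $A=\sum_Ia$. By (B3) and (6), every $x_j$-cut has sample score at most
$$4A^2/N+CN^{1/4}.\tag{7}$$
The same bound holds for the uncut node. We exhibit two competing $u$-cuts.

First, complete runs contribute nothing to $A$. So if $A\ne0$, some end segment $I'$ of $I$ lies within a run and has $|\sum_{I'}a|\ge|A|/2$. Since $i$ is good, $|I'|\le\rho N$.

Second, choose $l$ with $16^{l+1}\le N<16^{l+2}$. For $N_0$ large, $l\ge l_0$. The middle third of $I$ contains a multiple of $16^l$, which lies in a run of length at least $8^l\ge N^{3/4}/64$. Since $i$ is good, this run lies inside $I$. One of the initial segments of $I$ ending at its start or its midpoint has $|\sum a|\ge N^{3/4}/256$.

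By (B3) and (6), the better of these two cuts has sample score at least
$$c_0\max\Big\{\frac{A^2}{4\rho N},\frac{\sqrt N}{2^{16}}\Big\}-CN^{1/4}\ \ge\ \frac{4A^2}{N}+\frac{c_0\sqrt N}{2^{17}}-CN^{1/4}.$$
This exceeds (7) when $N_0$ is large, so the node is split on $u$. On the same event, a node covering fewer than $N_0$ positions has at most $m_0=CN_0$ points. ∎

Fix an even $r$ with $m_0/r^2\le\varepsilon$.

#### One stage of the skeleton

Before stage $k$, we maintain the following property. Finitely many forced executions of $u$-markers isolate each cell of stage $k$. Apart from the cell, its node contains only guards at $(x_1,x_2)=(2,0)$, which lie outside the cell's interval. This holds trivially for $k=1$.

We repeat the next five steps in every cell. Every change is small enough to preserve earlier forced choices, and the stage adds at most $\varepsilon2^{-k}$ mass in all. Choose $b<b_*$ in the cell's interval. The bulk will lie to the left of $b$. By (B2) and uniform continuity, we may ignore the signed bulk mass on $u$-cuts until $m$ is chosen in Step 4.

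**Step 1: a tie.** Place the following objects.

- A *reservoir* atom with fair labels at $(b_*,2,0)$.
- An *exit* marker for the cut $u=b$, at $(x_1,x_2)=(5,0)$.
- *Entrance* markers for the cuts $x_1=c_i$, where $3<c_1<\dots<c_K<4$, at $(u,x_2)=(b_*,0)$.

Within the node, let $H_0=\{u>b\}$ and $H_i=\{x_1>c_i\}$. Put each positive pole on the corresponding side $H_i$.

Let the entrance sizes decrease rapidly, and make the exit size smaller still. The indicators of $H_1,\dots,H_K$ are then nearly uncorrelated under the law conditioned on the node. Let $Z_0,\dots,Z_K$ be standard normal variables, jointly Gaussian, with the same correlations as the indicators of $H_0,\dots,H_K$. Taking $K$ large first, we arrange that
$$P\big(Z_0\ge\max_{i\ge1}Z_i\big)<\varepsilon .$$

Choose the strengths so that all $K+1$ cuts have score exactly $t^2$. This is possible because the side masses do not depend on the strengths. The strengths are of order $t$.

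The sample scores are smooth functions of multinomial counts whose probabilities do not depend on later digits. Their square roots are therefore jointly asymptotically normal, with a common center. Let $w_i,w_i'$ be the masses of the two sides of cut $i$. As $t\to0$, the influence function of the $i$th square root tends to a common multiple of
$$y\,\frac{\mathbf 1_{H_i}/w_i-\mathbf 1_{H_i^c}/w_i'}{\sqrt{1/w_i+1/w_i'}},$$
with complements taken in the node. The limiting covariance thus tends to a multiple of that of $Z$. Fix $t$ so small that, for all large samples, the exit has the highest score with probability below $\varepsilon$.

By (B1) and Lemma 3 with $\delta=0$, executing one of these markers is forced when $t$ is small. Any entrance cut discards the exit marker. The tree then executes entrance markers until it has cut at $c_1$.

**Step 2: trimming.** All mass used in Steps 2 and 3 is taken from the reservoir. It stays in $\{u=b_*,\,x_1<3\}$ and has total signed mass zero. The tie in Step 1 therefore remains exact.

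Put $\delta=1/J_1$, and let $\Lambda$ be a large absolute constant. Place a marker of size $\Lambda\delta$ at $x_1=3/2$. Its cut discards all older atoms still in the node. For each slice in the $x_1$ direction, place a marker of size $\delta^{5/4}$ in the empty interval just inside that slice. All these markers have $x_2=0$, and their total mass is $O(\delta^{1/4})$.

Order them with the marker at $3/2$ first and the others as in (B2). Assign them strictly decreasing target scores in $[\Lambda\delta^2,2\Lambda\delta^2]$. Choose each strength so that the marker has its target score when its turn comes.

By (4), the first strength $\beta_0$ lies between a multiple of $\delta^{3/2}$ and $2\sqrt\Lambda\,\delta$. Every later cut discards mass of order $\delta$, so its strength is of order $\delta^{3/2}$. The implied constants may depend on earlier choices, but not on $\delta$.

At a marker's turn, (B2) shows that each later marker has only its own pole as signed mass on either side. Both of its sides are at least as heavy as they will be at its own turn. Its score is therefore at most its smaller target. By Lemma 3, a cut that separates no poles scores at most $C\delta^2<\Lambda\delta^2$. The intended cut is thus forced.

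Removing the leftover pole is also forced. For a slice marker, Lemma 3 compares a score of order $\delta^{3/2}$ with $O(\delta^{7/4})$. For the first marker, the additional term $C\beta_0^2/(\Lambda\delta)$ is at most $\beta_0/4$.

Fix $J_1$ large. Repeat the construction for the slices in the $x_2$ direction, with markers at $x_1=0$. No preliminary marker is needed, since all older atoms have $x_2=0$. Take $J_2$ so large that these markers disturb no earlier margin.

**Step 3: discarding the last guards.** The node now consists of survivors and four guards at $u=b_*$. We may assume that the guards have negligible mass compared with the cell.

Add a very small atom with label $+1$ at $(b_*,0,0)$. Add an atom of equal mass with label $-1$ at the reservoir, which is discarded in Step 2. The score of a cut is now a strictly decreasing function of the mass on the side of the positive atom. For an $x_j$-cut, that side contains half of the board. So the tree is forced to make a $u$-cut that removes all remaining atoms and at most a fraction $\varepsilon$ of the survivors' mass.

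**Step 4: the sample size.** Let $\nu_k$ be the bulk together with the skeleton built so far. Choose $n_k\in\mathcal N$ large, with $n_k>n_{k-1}$. Choose $m=16^{l_1}$ so that Lemma 4 applies to $n_k$ draws from the normalized $\nu_k$. All cells have equal mass, so one $m$ serves them all.

Since $m\to\infty$ with $n_k$, the ignored error $m^{-1/4}$ eventually respects all margins. We can therefore ensure that all forced choices are made with probability at least $1-\varepsilon$, and that the bound in Step 1 holds. Neither assertion depends on the later digits.

**Step 5: the route to the next stage.** From now on, restrict all changes to the skeleton, including those in later stages, to total variation at most $\varepsilon/n_k$.

Slightly increase the strength of the exit marker. Its execution is now forced, and it discards everything at $u=b_*$. Place $u$-markers at $(x_1,x_2)=(2,0)$ before, between and after the subintervals of $V_k$. Give them a tiny common size and a much smaller common strength.

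By (B1) and Lemma 3 with $\delta=0$, the tree is forced to execute all of these markers in some order. This isolates the cells of stage $k+1$ and completes the induction.

#### Completion of the proof

Let $\nu$ be the limiting measure. Its total signed mass is zero. The label is a function of $X$ on the bulk, which is disjoint from the skeleton. This gives the stated bounds on the Bayes error and on $I(X;Y)$.

Samples of size $n_k$ from the normalized $\nu$ and $\nu_k$ can be coupled to agree with probability at least $1-\varepsilon$. Follow an independent board point down the tree. Except with probability $O(\varepsilon)$, it reaches its cell, takes an entrance cut, and is retained in Steps 2 and 3. By Lemma 4, it then reaches a node with at most $m_0$ sample points through $u$-cuts alone, again except with probability $O(\varepsilon)$.

Such a node contains the whole board in the $(x_1,x_2)$ directions and has at most $m_0$ leaves. Any rectangle has signed area at most $r^{-2}$ in absolute value on the checkerboard. Hence the absolute signed board masses of these leaves sum to at most $m_0/r^2\le\varepsilon$ times the node's board mass.

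Corner points and the skeleton have mass at most $2\varepsilon$ in all. Therefore
$$\mathbb E|\eta_{n_k}(X)|\le\mathbb E\sum_{\text{leaves}}|z|=O(\varepsilon),$$
with an absolute constant. Rescaling $\varepsilon$ gives the main claim. The bound on $I_n$ follows from $\log2-h(\mu)\le|\mu|$. The best labeling of the leaves has expected error $(1-\mathbb E|\eta_n(X)|)/2$. ∎

### A.4 Proof of Theorem 3 (Persistent bias under independence)

Let $K$ be the number of leaves of one tree that contain a voter. We first show that $K\ge\kappa n$ with probability tending to one, for some $\kappa=\kappa(d,\mu,\gamma)>0$.

Condition on the $n$ feature vectors, which are distinct. Color each point by the training label of its leaf if that leaf has a voter, and leave it blank otherwise.

This coloring is realized by a tree with at most $(2d+1)K$ leaves. To obtain it, keep only the cuts with occupied leaves on both sides, and then carve out each occupied leaf with $2d$ cuts. By Lemma 1, there are at most $e^{\xi(\kappa)n}$ colorings with $K\le\kappa n$, where $\xi(\kappa)\to0$ as $\kappa\to0$.

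Fix one coloring. If at least $s_n/2$ points are blank, none of them may be a voter. This has probability at most $(1-\gamma)^{s_n/2}$. Otherwise the coloring prescribes at least $s_n/2$ partition labels, which has probability at most $((1+|\mu|)/2)^{s_n/2}$. For small $\kappa$, a union bound proves the claim.

Now replace the prediction in empty leaves by $\mu$. This changes $\mathbb E\hat I_n$ by $o(1)$. Voter labels are independent of their tree and of all feature vectors. Hence $\mathbb Ef(X_i)=\mu$. The weights that the voters in a leaf give to their own labels sum to one, so
$$\sum_i\mathbb E[(f(X_i)-\mu)(Y_i-\mu)]=(1-\mu^2)\,\mathbb EK .$$
Since $h''\le-1$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\mathbb E\hat I_n\ge\frac1{2n}\sum_i\mathbb E(f(X_i)-\mu)^2-o(1)\ge\frac{1-\mu^2}{2}\Big(\frac{\mathbb EK}{n}\Big)^2-o(1).\qquad∎$$

### A.5 Proof of Theorem 4 (Universal consistency of the mutual information estimate)

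If $s_n/n\not\to0$, apply Theorem 3 along a subsequence. Since $\hat I_n$ is bounded, it cannot converge to zero in probability under independence.

Suppose that $s_n/n\to0$, and let $f_1$ be the prediction of one tree. Each occupied leaf contributes at most one to
$$\mathbb E\sum_{\text{voters }i}\big(f_1(X_i)-\eta_{s_n}(X_i)\big)^2.$$
There are at most $s_n=o(n)$ leaves, and the partition points form a vanishing fraction of the sample. Each voter is independent of its tree. Averaging over trees therefore gives, for any bounded function $g$,
$$\frac1n\sum_i\mathbb E|f(X_i)-g(X_i)|\le\mathbb E|\eta_{s_n}(X)-g(X)|+o(1).$$

For $d\le2$, take $g=\eta$. Theorem 1, uniform continuity of $h$, and the law of large numbers give consistency.

For $d\ge3$, take $g=0$ and the distribution of Theorem 2 with $\mathcal N=\{s_n:n\ge1\}$. Since $\hat I_n\le n^{-1}\sum_i|f(X_i)|$, we obtain $\liminf\mathbb E\hat I_n\le\varepsilon$, whereas $I(X;Y)\ge(1-\varepsilon)\log2$. For small $\varepsilon$, the estimate is inconsistent. ∎
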